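# Private Prediction of Real-valued Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A private prediction algorithm protects its training data from a user who sees one prediction and never sees the model. Dwork and Feldman, who introduced the notion, showed that with $n$ examples it adds about $1/(\epsilon n)$ to the error of learning thresholds, and about $1/\sqrt{\epsilon n}$ to the error of convex regression in a Euclidean ball. We ask which property of a class of real-valued functions determines this cost.

We answer the question for every bounded class, up to polylogarithmic factors. If $\mathrm{fat}_\beta$ is the fat-shattering dimension, then privacy adds $\sup_\beta \beta\min\{1,\mathrm{fat}_\beta/(\epsilon n)\}$ to the non-private rate. The upper bound holds for all Lipschitz losses, convex or not, and the lower bound holds for the absolute loss. The main tool is a fractional cover of the class on the sample that barely changes when one example is replaced.

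## 1 Introduction and problem formulation

Many simple classes, including thresholds and monotone functions on the real line, cannot be learned by any algorithm that publishes a differentially private model [ALMM19]. Dwork and Feldman [DF18] proposed to keep the model hidden and require privacy only of the prediction that a user receives.

**Definition 1.1 ([DF18]).** A randomized algorithm $M$ is an *$(\epsilon,\delta)$-private prediction algorithm* if
$$\Pr[M(S,x)\in O]\le e^\epsilon\Pr[M(S',x)\in O]+\delta$$
for every point $x\in X$, every event $O$ and all datasets $S,S'\in(X\times Y)^n$ that differ in one example. We omit $\delta$ when it is $0$.

Their general method averages models trained on disjoint subsamples and adds noise. In two settings they did much better, using the order structure of thresholds in one and strong convexity in the other. The two arguments give different rates, and neither says what to expect for isotonic regression, neural networks or a general nonparametric class.

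We study this question in the following setting. Let $F\subseteq[0,1]^X$, and let $\ell:[0,1]\times Y\to[0,1]$ be 1-Lipschitz in its first argument. For a distribution $\mathcal P$ on $X\times Y$, let $\mathcal E_{\mathcal P}(h)$ be the expected loss of a possibly randomized predictor $h$, and let $\mathcal E_S(h)$ be its average loss on $S$. The *excess error* of $M$ on $\mathcal P$ is
$$\mathbb E_{S\sim\mathcal P^n}[\mathcal E_{\mathcal P}(M(S))]-\inf_{f\in F}\mathcal E_{\mathcal P}(f).$$
We want the smallest excess error that a private prediction algorithm can guarantee for all $\mathcal P$.

Throughout, $n\ge4$ and $1/n\le\epsilon\le1$. To settle measurability we take $F$ to be countable; for the usual classes one passes to a pointwise dense subclass. To exclude degenerate cases we assume that two members of $F$ differ by at least $1/4$ at some point. All implicit constants are absolute.

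## 2 Overview of the results

### 2.1 The optimal excess error

Let $\mathrm{fat}_\beta$ be the fat-shattering dimension of $F$ at scale $\beta$ (see Sec. 3), and define
$$\mathsf{Stat}(n)=\sup_{\beta>0}\ \beta\min\Big\{1,\sqrt{\frac{\mathrm{fat}_\beta}{n}}\Big\},\qquad \mathsf{Priv}(m)=\sup_{\beta>0}\ \beta\min\Big\{1,\frac{\mathrm{fat}_\beta}{m}\Big\}.$$
Up to logarithms, $\mathsf{Stat}(n)$ is the non-private rate. We show that privacy adds $\mathsf{Priv}(\epsilon n)$ to it.

**Theorem 2.1.** For every $F$ and $\ell$ there is an $\epsilon$-private prediction algorithm $M$ whose excess error on every distribution is
$$O\big(\mathsf{Stat}(n)\log^3n+\mathsf{Priv}(\epsilon n)\log^{11}n\big).$$
Moreover, on every dataset, $\mathcal E_S(M(S))\le\inf_{f\in F}\mathcal E_S(f)+O(\mathsf{Priv}(\epsilon n)\log^{11}n)$.

This is nearly optimal for each individual class, even if a large $\delta$ is allowed.

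**Theorem 2.2.** Let $Y=[0,1]$ and $\ell(v,y)=|v-y|$. For every $F$, every $(\epsilon,\epsilon)$-private prediction algorithm has excess error $\Omega\big((\mathsf{Stat}(n)+\mathsf{Priv}(\epsilon n))/\log^2n\big)$ on some distribution.

The table compares the privacy term with the guarantee of aggregation [DF18], which needs a convex loss. Logarithms are omitted.

| Class | Aggregation | Theorem 2.1 |
|---|---|---|
| Pseudo-dimension $d$ | $(d/\epsilon n)^{1/3}$ | $d/(\epsilon n)$ |
| Monotone or bounded variation on $\mathbb R$ | $(\epsilon n)^{-1/3}$ | $1/(\epsilon n)$ |
| $\mathrm{fat}_\beta=\Theta(\beta^{-p})$ | $(\epsilon n)^{-1/(1+\max\{p,2\})}$ | $(\epsilon n)^{-1/\max\{p,1\}}$ |

The non-private rate in the last row is $n^{-1/\max\{p,2\}}$. It has a phase transition at $p=2$, whereas the cost of privacy has one at $p=1$. For $1\le p\le2$, privacy is therefore essentially free down to $\epsilon\approx n^{p/2-1}$, and no further.

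Linear functions on a Hilbert ball have $p=2$. So the rate $1/\sqrt{\epsilon n}$ that [DF18] obtained for them needs neither a convex loss nor Euclidean geometry.

Dwork and Feldman also proved that $\epsilon$-private prediction implies $\mathbb E[\mathcal E_{\mathcal P}(M(S))]\le e^\epsilon\,\mathbb E[\mathcal E_S(M(S))]$. Together with our empirical bound, this extends their guarantee for thresholds to all classes.

**Corollary 2.3.** The algorithm of Theorem 2.1 satisfies
$$\mathbb E[\mathcal E_{\mathcal P}(M(S))]\le e^\epsilon\inf_{f\in F}\mathcal E_{\mathcal P}(f)+O(\mathsf{Priv}(\epsilon n)\log^{11}n).$$

### 2.2 Techniques

Given a public cover of $F$ at scale $\beta$, the exponential mechanism [MT07] has empirical error about $\beta+\mathrm{fat}_\beta/(\epsilon n)$. To gain a factor of $\beta$ in the second term, we refine the hypothesis one scale at a time. Once predictions are known to within $\beta$, an example has only $O(\beta)$ influence on the remaining choices.

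The difficulty is that there is no public cover. A cover has to be built on the sample, and a minimal one can change completely when one point is replaced. For Boolean classes one can use the set of all labelings of the sample, since adding a point at most splits each labeling in two [BNS15, DaF20]. Rounding real values to multiples of $\beta$ is not an adequate substitute. Arbitrarily small perturbations can cross rounding boundaries, so the number of rounded labelings is not controlled by $\mathrm{fat}_\beta$.

We instead construct a distribution over *sketches*, which are approximate function values on a random subsample. The distribution is stable, and it gives enough mass to the neighborhood of every $f\in F$. We obtain it by repeatedly normalizing the mass of each neighborhood. A round of normalization doubles the sensitivity but takes a square root of the overhead, so $\log\log n$ rounds suffice.

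The learner draws one sketch per scale. It never decodes a sketch in order to choose the next, because decoding is unstable. Its score minimizes over all decodings instead, with a penalty for each mismatch.

### 2.3 Related work

The closest work is that of Dagan and Feldman [DaF20] on Boolean classes of VC dimension $d$. Their privacy term is $\tilde O(\min\{\sqrt{d/\epsilon n},\,d^2/\epsilon n\})$, the best general bound we know of in the literature. In this single-scale case Theorem 2.1 gives $\tilde O(d/\epsilon n)$. Like them, we build on the idea of Beimel, Nissim and Stemmer [BNS15] of relabeling a subsample and then learning privately from the new labels.

Another line of work concerns many classification queries [NNSY23, Yan26]. Ghitu and Wicker [GW26] study private prediction for regression through certified sensitivity bounds. We are not aware of earlier work on its optimal rate for general classes.

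Private *models* for regression require finite sequential fat-shattering dimension [JKT20], and Golowich [Gol21] gave a sufficient growth condition. Ghazi et al. [GKKM22] solve private isotonic regression on a finite ordered domain with error $\tilde O(\log|X|/\epsilon n)$. They repeatedly halve the range of predictions, a precedent for our refinement step. Chaining also appears in private query release [BBNS19, BSV24].

Our covers are data-dependent relatives of the probabilistic representations of [BNS13]. Their construction borrows from normalized maximum likelihood [Sht87] and region growing [LR99]. The lower bound combines a counting argument of [ABCH97] with the private Assouad method [DF18, ASZ21].

**Organization:** Section 4 constructs stable covers. Section 5 proves Theorem 2.1 and Section 6 proves Theorem 2.2.

## 3 Preliminaries

We write $\log$ for $\log_2$ and set $m=\epsilon n$. For $S=((x_i,y_i))_{i\in[n]}$, let
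$$\ell_i(f)=\ell(f(x_i),y_i),\qquad \|f\|_S=\max_i|f(x_i)|,\qquad \mathrm{far}_r(f,g)=|\{i:|f(x_i)-g(x_i)|>r\}|.$$
Let $N(\mathcal G,\rho)$ be the least number such that, for every $S$, the class $\mathcal G$ can be partitioned into that many parts of $\|\cdot\|_S$-diameter at most $\rho$.

Points $x_1,\dots,x_d$ are *$\beta$-shattered* if there are levels $\theta_i$ such that, for every $b\in\{\pm1\}^d$, some $f\in F$ has $b_i(f(x_i)-\theta_i)\ge\beta$ for all $i$. The supremum of such $d$ is $\mathrm{fat}_\beta$. Our standing assumption gives $\mathrm{fat}_{1/8}\ge1$, so $\mathsf{Stat}(n)\ge1/(8\sqrt n)$ and $\mathsf{Priv}(m)\ge1/(8m)$.

Both of our bounds use the following form of an argument of Alon et al. [ABCH97].

**Lemma 3.1.** Let $D\le n$, and let $H\subseteq[0,1]^D$ be a finite set of at least two vectors with pairwise $\ell_\infty$ distance at least $\rho$. Let $Q\ge8/\rho$ be an integer. Then there are
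$$d\ge\max\Big\{1,\frac{\log|H|}{2\log^2(3nQ^2)}\Big\}$$
coordinates $i$, and values $y_i^0,y_i^1\in[0,1]$ with $y_i^1-y_i^0\ge3\rho/4$, such that for every $b\in\{0,1\}^d$ some $h\in H$ has $|h_i-y_i^{b_i}|\le1/Q$ on all these coordinates.

*Proof.* Round all entries to a grid of $Q$ values, with error at most $1/Q$. The rounded vectors are $3\rho/4$-separated. A *box* is a set of coordinates, possibly empty, with a pair of grid values at least $3\rho/4$ apart for each. A set of vectors *contains* a box if all its corners occur among their restrictions.

Put $\Gamma=3nQ^2$. We claim that any $\Gamma^t$ of the vectors contain at least $2^t$ boxes. This is clear for $t=0$. For $t\ge1$, form at least $\Gamma^t/3$ disjoint pairs. At least $\Gamma^{t-1}$ pairs are separated at the same coordinate $i$ by the same two values. Their lower members contain at least $2^{t-1}$ boxes, and so do their upper members. None of these boxes uses $i$, and a box contained in both sets extends to a new box that does. This proves the claim.

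There are at most $\Gamma^d$ boxes with at most $d$ coordinates. So the size $d\ge1$ of the largest contained box satisfies $d\log\Gamma\ge\lfloor\log|H|/\log\Gamma\rfloor$, which gives the bound. ∎

Apply the lemma to a $\rho/2$-separated subset of $F$ with $Q=\lceil16/\rho\rceil$. The resulting points are $\rho/8$-shattered. Taking a maximal such subset gives
$$\ln N(F,\rho)=O\big(\mathrm{fat}_{\rho/8}\log^2(n/\rho)\big)\qquad\text{for }\rho\le1.\tag{1}$$
For $\beta>\mathsf{Priv}(m)$, the definition of $\mathsf{Priv}$ gives $\mathrm{fat}_\beta\le m\,\mathsf{Priv}(m)/\beta$. Hence we can fix $a=\Theta(\mathsf{Priv}(m)\log^2n)$ such that
$$am\ge1\qquad\text{and}\qquad \ln N(F,\rho)\le am/\rho\quad\text{for all }\rho\ge a.\tag{2}$$

We also use symmetrization and Dudley's bound in truncated form (e.g. [SST10]). For a countable class $\mathcal H$ of $[0,1]$-valued functions on $X\times Y$ and any $\eta\in(0,1]$,
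$$\mathbb E_{S\sim\mathcal P^n}\sup_{h\in\mathcal H}\Big[\mathbb E_{\mathcal P}h-\frac1n\sum_ih(x_i,y_i)\Big]=O\Big(\eta+\int_\eta^1\sqrt{\frac{\ln N(\mathcal H,\rho)}n}\,d\rho\Big).\tag{3}$$

## 4 Stable covers

Fix integers $R,j\ge1$ and a rate $0<q\le\epsilon$, and let $\beta=2^{-j}$. Let $\mathbb T=\mathbb R/16\mathbb Z$ with the circular distance.

A *test* is a triple $(u,\lambda,\theta)$ with an *owner* $u\in[R]$, a *scale* $\lambda\in\{2^{-1},\dots,2^{-j}\}$ and a value $\theta\in\mathbb T$. A *sketch* $z$ has $n$ entries, each of which is blank or a test. We write $z^{-i}$ for $z$ with entry $i$ made blank.

A function $g$ *fits* the test in entry $i$ if $g(x_i)/\lambda$ is within distance $1$ of $\theta$ in $\mathbb T$. It *fails* the test if this distance exceeds $2$. It fits a sketch if it fits all its tests.

Let $\nu$ be the measure on entries that gives mass $1$ to the blank and spreads mass $q$ uniformly over the tests.

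**Theorem 4.1.** For each dataset $S$ there is a probability density $w_S$ with respect to $\nu^n$ such that the following hold.

1. For all $z$ and $i$, $w_S(z)\le w_S(z^{-i})$.
2. If $S,S'$ differ only in example $i$ and $z_i$ is blank, then $w_S(z)\le e^{21q\log n}w_{S'}(z)$.
3. Given all other entries, $z_i$ has any prescribed owner and scale with probability at least $q/(16Rj)$.
4. Every $f\in F$ fails no test with probability at least $\exp(-O(2^jam\log^2n))$.

### 4.1 Capacity

A *weight* is a bounded, countably supported function $\phi:[0,1]^X\to[0,\infty)$. With the convention $\sup\emptyset=0$, define
$$\hat\phi_S(z)=\sup\{\phi(g):g\text{ fits }z\},\qquad \mathrm{cap}_S[\phi]=\int\hat\phi_S\,d\nu^n.$$
This *capacity* is monotone, positively homogeneous and subadditive. It lies between $\sup\phi$ and $e^{qn}\sup\phi$. We drop the subscript $S$ when it is clear.

**Lemma 4.2.** Let $B\subseteq[n]$. Let $(g_v,g'_v)$ be a countable family of pairs of functions with $g_v(x_i)=g'_v(x_i)$ for all $i\notin B$, and let $c_v\ge0$ be bounded. Put $\phi(g)=\sup\{c_v:g_v=g\}$ and $\phi'(g)=\sup\{c_v:g'_v=g\}$. Then:

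- (a) $\mathrm{cap}_S[\phi]\le e^q\,\mathrm{cap}_{S'}[\phi]$ whenever $S,S'$ differ in one example;
- (b) $\mathrm{cap}[\phi']\le e^{q|B|}\,\mathrm{cap}[\phi]$;
- (c) if $\|g_v-g'_v\|_S\le\eta\beta$ for all $v$, then $\mathrm{cap}[\phi']\le e^{\eta q|B|}\,\mathrm{cap}[\phi]$.

*Proof.* Making an entry blank can only increase $\hat\phi$. So the capacity is at least the integral over sketches that are blank on a set $I$, and at most $(1+q)^{|I|}$ times that integral. The latter integral ignores the examples and function values indexed by $I$. This gives (a) and (b).

For (c), raise the tolerance in the definition of "fits" from $1$ to $1+\eta$ in the entries of $B$. The resulting version of $\hat\phi$ dominates $\hat\phi'$, since all scales are at least $\beta$. It suffices to show that raising the tolerance in a single entry $i$ multiplies the integral by at most $1+\eta q$.

Fix all other entries, and the owner and scale of entry $i$. Each set $\{\theta:\hat\phi>s\}$ is a union of arcs of length $2$, so its components have length at least $2$. Raising the tolerance lengthens each component by at most $2\eta$, and so multiplies the measure of the set by at most $1+\eta$. Integrating over $s$, the contribution of tests in entry $i$ grows by at most this factor. That contribution was at most $q$ times the contribution of the blank, which is unchanged. ∎

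### 4.2 Normalizing neighborhoods

**Definition 4.3.** An *$(r,G)$-cover* on a countable class $\mathcal G$ assigns to every dataset $S$ a nonzero weight $W_S$, supported on $\mathcal G$, such that for all $f\in F$,
$$\mathrm{cap}_S\big[W_S\cdot\mathbf 1\{g:\|g-f\|_S\le r\}\big]\ge e^{-G}\,\mathrm{cap}_S[W_S].$$
It has *sensitivity* $\sigma$ if $W_S\le e^\sigma W_{S'}$ pointwise whenever $S,S'$ differ in one example.

The indicator of $F$ is a $(0,m)$-cover of sensitivity $0$, because $qn\le m$. The next lemma reduces $G$.

**Lemma 4.4.** Let $W$ be an $(r,G)$-cover on $\mathcal G$ of sensitivity $\sigma$, with $0<r\le\beta$. Let $k\ge2$ be an integer and $\rho=r/k$. Then there is a $(3r,G')$-cover of sensitivity $2\sigma+5q$ on a class $\mathcal G'$, where $N(\mathcal G',\cdot)\le N(F,\cdot)N(\mathcal G,\cdot)$ and
$$G'=G/k+\ln k+\ln N(F,\rho)+2\ln N(\mathcal G,\rho).$$

*Proof.* Let $\Pi_fg$ be the pointwise projection of $g$ onto $[f-3r,f+3r]$, and let $\mathcal G'=\{\Pi_fg:f\in F,\ g\in\mathcal G\}$. The projection is 1-Lipschitz in the maximum norm of $(f(x),g(x))$, which gives the bound on $N(\mathcal G',\cdot)$.

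For $f\in F$ and $t=0,\dots,k$, define
$$\kappa_t(f,g)=\exp\big(-q(2-t/k)\,\mathrm{far}_{r+t\rho}(f,g)\big),$$
$$U_t^f(h)=\sup\{\kappa_t(f,g)W(g):\Pi_fg=h\},\qquad Z_t(f)=\mathrm{cap}[U_t^f].$$
The new weight is
$$W'=\sup_{f\in F,\ 0\le t<k}\ \frac{U_t^f}{Z_{t+1}(f)}.$$

*Sensitivity.* Replacing an example changes $\ln\kappa_t$ by at most $2q$. It therefore changes $U_t^f$ by a factor of at most $e^{\sigma+2q}$ and, by Lemma 4.2(a), $Z_t(f)$ by a factor of at most $e^{\sigma+3q}$. So $W'$ has sensitivity $2\sigma+5q$.

Now fix $S$. Since $W'$ does not change when $W$ is rescaled, assume $\mathrm{cap}[W]=1$. Partition $F$ into parts $E$ and $\mathcal G$ into parts $E'$, all of diameter at most $\rho$. For a pair of parts, let
$$B=\{i:|f(x_i)-g(x_i)|>3r\text{ for some }f\in E,\ g\in E'\}.$$
Since $3r-2\rho\ge2r$, all $f\in E$, $g\in E'$ and $t\le k$ satisfy
$$\mathrm{far}_{r+t\rho}(f,g)\ge|B|,\qquad \Pi_fg(x_i)=g(x_i)\ \text{ for }i\notin B.\tag{4}$$

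*The total capacity is small.* Fix $E$, $E'$ and $t<k$, and let
$$V(h)=\sup\{\kappa_t(f,g)W(g):f\in E,\ g\in E',\ \Pi_fg=h\}.$$
Take any $f_0\in E$. For $f\in E$ and $g\in E'$ we have $\mathrm{far}_{r+t\rho}(f,g)\ge\mathrm{far}_{r+(t+1)\rho}(f_0,g)$. Together with (4), this gives
$$\kappa_t(f,g)\le e^{-q|B|/k}\,\kappa_{t+1}(f_0,g).$$
The functions $\Pi_fg$ and $\Pi_{f_0}g$ agree at the sample points outside $B$, and differ by at most $\rho\le\beta/k$ on $B$. So Lemma 4.2(c) with $\eta=1/k$ gives $\mathrm{cap}[V]\le Z_{t+1}(f_0)$.

This holds for every $f_0\in E$. Hence the terms of $W'$ that belong to $(E,E',t)$ have capacity at most $1$, and
$$\mathrm{cap}[W']\le k\,N(F,\rho)\,N(\mathcal G,\rho).$$

*Every neighborhood is heavy.* Fix $f$. The numbers $Z_t(f)$ are nondecreasing in $t$. If $\|g-f\|_S\le r$, then $\kappa_0(f,g)=1$ and $\Pi_fg=g$ on the sample. Hence $Z_0(f)\ge e^{-G}$. In particular, $W'$ is well defined and bounded.

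By (4), $\kappa_k(f,\cdot)\le e^{-q|B|}$ on $E'$. So by Lemma 4.2(b), each $E'$ contributes at most $1$ to $Z_k(f)$, and $Z_k(f)\le N(\mathcal G,\rho)$. Some $t<k$ must then satisfy
$$Z_t(f)/Z_{t+1}(f)\ge\big(e^{-G}/N(\mathcal G,\rho)\big)^{1/k}.$$
The weight $U_t^f/Z_{t+1}(f)$ has this ratio as its capacity. It is at most $W'$ and is supported within distance $3r$ of $f$. Dividing by the bound on $\mathrm{cap}[W']$ completes the proof. ∎

*Proof of Theorem 4.1.* Let $T=\lceil\log\log n\rceil$, and for $0\le t\le T$ put
$$s_t=3^{t-T}\beta,\qquad k_t=2^{2^{T-1-t}},\qquad \Lambda=(2T+2)am/s_0.$$
Note that $k_{t+1}^2=k_t$ and $k_0^2\ge n$. We show by induction that there is an $(s_t,(t+1)k_t^2\Lambda)$-cover of sensitivity $5q(2^t-1)$, on a class $\mathcal G_t$ with $N(\mathcal G_t,\cdot)\le N(F,\cdot)^{t+1}$.

The indicator of $F$ works for $t=0$. It also works for $t+1$ if $s_t/k_t<a$, since then $k_t\Lambda\ge m$. Otherwise apply Lemma 4.4 with $r=s_t$ and $k=k_t$. By (2),
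$$G'\le(t+1)k_t\Lambda+\ln k_t+(2t+3)\,amk_t/s_t\le(t+2)k_t\Lambda,$$
as required.

At $t=T$ we obtain a $(\beta,G)$-cover $W$ of sensitivity at most $10q\log n$, with
$$G=4(T+1)^23^Tam/\beta=O(2^jam\log^2n).$$
Let $w_S=\hat W_S/\mathrm{cap}_S[W_S]$. Property 1 is immediate. Property 2 follows from the sensitivity of $W$ and Lemma 4.2(a).

For Property 3, fix the other entries and let $b=\hat W_S(z^{-i})$. The total mass of entry $i$ is at most $(1+q)b\le2b$. A function that nearly attains $b$ fits one eighth of the values $\theta$. So each owner and scale receives mass at least $qb/(8Rj)$.

For Property 4, observe that if $g$ fits $z$ and $\|g-f\|_S\le\beta$, then $f$ fails no test of $z$. By Definition 4.3, such sketches have probability at least $e^{-G}$. ∎

## 5 Learning with Lipschitz losses

If $a>1/4$, a constant predictor satisfies Theorem 2.1. Otherwise, let $J$ be the largest integer with $2^{-J-1}\ge a$, so that $1\le J\le\log n$. Set
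$$R=\lceil12\ln n\rceil,\qquad q=\frac{\epsilon}{115\log^2n},\qquad r_j=10\cdot2^{-j}.$$
Let $w_{j,S}$ be the density given by Theorem 4.1 at level $j$.

At level $j$, the cost on example $i$ of moving from $h$ to $f$ is
$$\chi_{j,i}(h,f)=\begin{cases}\ell_i(f)-\ell_i(h)&\text{if }|f(x_i)-h(x_i)|\le r_j,\\ 15r_j&\text{otherwise.}\end{cases}$$
It lies in $[-r_j,15r_j]$. Let $\mathrm{fail}(f,z)$ be the number of tests of $z$ that $f$ fails, and define
$$\mathrm{reg}_j(h,f)=\sum_i\chi_{j,i}(h,f)-\inf_{f'\in F}\sum_i\chi_{j,i}(h,f'),$$
$$\mathrm{sc}_j(z',z)=\inf_{h,f\in F}\Big[\mathrm{fail}(h,z')+\mathrm{fail}(f,z)+\frac q{r_j}\,\mathrm{reg}_j(h,f)\Big].$$

> **Algorithm $M$.** Input: a dataset $S$ and a point $x$.
>
> 1. Let $z^0$ be blank. For $j=1,\dots,J$, draw $z^j$ with density proportional to $w_{j,S}(z)\exp(-\mathrm{sc}_j(z^{j-1},z))$.
> 2. For $u\in[R]$ and $j\in[J]$, let $f_j^u\in F$ fail the fewest tests of $z^j$ owned by $u$. Break ties by a fixed enumeration of $F$.
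> 3. For each $u$, start a walk at $v_1^u=f_1^u(x)$. For $j\ge2$, let $v_j^u$ be the projection of $f_j^u(x)$ onto $[v_{j-1}^u-5r_j,\ v_{j-1}^u+5r_j]$.
> 4. Output $y\in\{0,\frac1n,\dots,1\}$ with probability proportional to $\exp(\mathrm{dep}(y)/2)$, where
> $$\mathrm{dep}(y)=\min\big\{|\{u:v_J^u\le y+\tfrac1n\}|,\ |\{u:v_J^u\ge y-\tfrac1n\}|\big\}.$$

We begin with privacy.

**Lemma 5.1.** $M$ is an $\epsilon$-private prediction algorithm.

*Proof.* Fix $x$, an output $y$, and datasets $S,S'$ that differ in example $i$. Consider the joint density of $(z^1,\dots,z^J,y)$. Making entry $i$ of $z^j$ blank affects at most three of its factors.

- The density of $z^j$ given $z^{j-1}$ does not decrease, by Property 1 and because the score does not increase.
- Every value $\mathrm{sc}_{j+1}(z^j,\cdot)$ drops by between $0$ and $1$. So the density of $z^{j+1}$ loses at most a factor $e$.
- Only one walk changes, so $\mathrm{dep}$ changes by at most $1$ everywhere. The probability of $y$ loses at most a factor $e$.

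Let $A$ be the event that entry $i$ is blank in all the sketches. Integrating out these $J$ entries gives
$$\Pr_S[y]\le(1+e^2q)^J\Pr_S[y\text{ and }A].$$

Put $\sigma=21q\log n$. On sketches whose entry $i$ is blank, passing from $S$ to $S'$ changes $\ln w_{j,S}$ by at most $\sigma$ and $\mathrm{sc}_j$ by at most $32q$. It does not affect Steps 2–4.

Each normalizing constant in Step 1 is within a factor $1+q$ of its part with entry $i$ blank, by the monotonicity in the first item above. So on $A$ its logarithm changes by at most $\sigma+33q$. Altogether,
$$\Pr_S[y]\le e^{J(2\sigma+73q)}\Pr_{S'}[y\text{ and }A]\le e^\epsilon\Pr_{S'}[y].\qquad∎$$

We turn to accuracy. Given the functions $f_j^u$, which do not depend on the query, define
$$\bar\ell(x,y)=\max\big\{\ell(v,y):\min_uv_J^u(x)\le v\le\max_uv_J^u(x)\big\}.$$
In Step 4, a grid point next to a median has depth at least $R/2$. So an output of depth $0$ has probability at most $(n+1)e^{-R/4}\le1/n$. Every other output is within $1/n$ of the interval above. Hence, given the sketches,
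$$\mathbb E[\ell(M(S,x),y)]\le\bar\ell(x,y)+2/n\qquad\text{for all }(x,y).\tag{5}$$

**Lemma 5.2.** For every $S$ and $f_0\in F$, with probability at least $1-1/n$,
$$\sum_i\bar\ell(x_i,y_i)\le\sum_i\ell_i(f_0)+O(an\log^9n).$$

*Proof.* Let $p=q/(16RJ)$ and $G_j=C2^jam\log^2n$. Using (2), choose the constant $C$ so that the probability in Property 4 is at least $e^{-G_j}$, and
$$RJ\,N(F,2^{-j-1})^2\le e^{G_j},\qquad 2\sum_je^{-G_j}\le1/n.$$

*Step 1: sketches identify functions.* Fix $j$ and partition $F$ into parts of diameter at most $2^{-j-1}$. For parts $E,E'$ and a scale $\lambda\ge2^{-j}$, let
$$I_\lambda=\{i:|f(x_i)-f'(x_i)|\in(5\lambda,10\lambda]\text{ for some }f\in E,\ f'\in E'\}.$$
For $i\in I_\lambda$, every $f\in E$ and $f'\in E'$ differ at $x_i$ by an amount in $(4\lambda,11\lambda]$. So any test of scale $\lambda$ in entry $i$ is failed by $f$ or by $f'$.

Call a level-$j$ sketch *reliable* if, for all $E,E',\lambda$ and $u$, at least $p|I_\lambda|/2-5G_j$ entries in $I_\lambda$ have owner $u$ and scale $\lambda$. Under $w_{j,S}$, Property 3 shows that the number $K$ of such entries satisfies $\mathbb E e^{-K}\le e^{-p|I_\lambda|/2}$. By Markov's inequality and a union bound, a sketch drawn from $w_{j,S}$ is unreliable with probability at most $e^{-4G_j}$.

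Suppose the sketch is reliable, and $f,f'\in F$ each fail at most $10G_j$ of the tests owned by some fixed $u$. For their parts, $\sum_\lambda(p|I_\lambda|/2-5G_j)\le20G_j$. The interv$(5\lambda,10\lambda]$ cover $(r_j/2,1]$, so
$$\mathrm{far}_{r_j/2}(f,f')\le\sum_\lambda|I_\lambda|=O(JG_j/p).\tag{6}$$

*Step 2: the chosen sketches are good.* We show that with probability at least $1-1/n$, every $z^j$ is reliable and has $\mathrm{sc}_j(z^{j-1},z^j)\le4G_j$.

Assume this holds before level $j$. Then some $h\in F$ fails at most $4G_{j-1}=2G_j$ tests of $z^{j-1}$; for $j=1$ this is trivial. Choose $f$ with $\mathrm{reg}_j(h,f)$ arbitrarily small. Property 4 for $f$ shows that the normalizing constant at level $j$ is at least $e^{-3G_j}$. So the density of $z^j$ is at most $e^{3G_j-\mathrm{sc}_j}w_{j,S}$. Since scores are nonnegative, each of the two requirements fails with probability at most $e^{-G_j}$. Summing over $j$ proves the claim.

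On this event, choose $h_j,f_j\in F$ for which the bracket defining $\mathrm{sc}_j(z^{j-1},z^j)$ is at most $5G_j$. In particular,
$$\mathrm{reg}_j(h_j,f_j)\le5r_jG_j/q.\tag{7}$$
Call level $j$ *faulty* at $i$ if
$$|h_j(x_i)-f_{j-1}(x_i)|>r_j,\qquad\text{or}\qquad|f_j^u(x_i)-f_j(x_i)|>r_j\ \text{ for some }u.$$
Level 1 is never faulty, since $r_1>1$. For $j\ge2$, apply (6) to $(h_j,f_{j-1})$ at level $j-1$, and to each $(f_j^u,f_j)$ at level $j$. It follows that level $j$ is faulty at $O(RJG_j/p)$ indices.

*Step 3: the loss on one example.* Fix $i$, and evaluate all functions at $x_i$. Let $k$ be the first level that is faulty or has $|f_k-h_k|>r_k$, with $k=J+1$ if there is none. Note that $k\ge2$.

For $2\le j<k$ we have $|f_j^u-f_{j-1}^u|\le3r_j+r_{j-1}=5r_j$. So no projection is active before level $k$, and $v_{k-1}^u=f_{k-1}^u$. The remaining steps of each walk have total length at most $10r_k$. Thus every walk ends within $12r_k$ of $f_{k-1}$, and
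$$\bar\ell(x_i,y_i)\le\ell_i(f_{k-1})+12r_k.$$
Define
$$t_j=\chi_{j,i}(h_j,f_j)-\chi_{j,i}(h_j,f_{j-1})+30r_j\mathbf 1[\text{level }j\text{ is faulty at }i].$$
For $j<k$ we have $t_j=\ell_i(f_j)-\ell_i(f_{j-1})$. If level $j$ is faulty or $|f_j-h_j|>r_j$, then $t_j\ge14r_j$. In all cases $t_j\ge-2r_j$. So if $k\le J$, then $\sum_{j\ge k}t_j\ge12r_k$. Whatever the value of $k$,
$$\bar\ell(x_i,y_i)\le\ell_i(f_0)+\sum_{j=1}^Jt_j+6r_J.$$

*Step 4: summing.* Since $f_{j-1}\in F$, the $\chi$ terms at level $j$ sum over $i$ to at most $\mathrm{reg}_j(h_j,f_j)$. We also have $r_jG_j=O(am\log^2n)$ and $r_J<40a$. By (7) and the count of faulty indices, the total excess is
$$O\Big(\sum_jr_jG_j\cdot\frac{RJ}p+an\Big)=O\Big(\frac{J^3R^2\,am\log^2n}{q}\Big)=O(an\log^9n).\qquad∎$$

*Proof of Theorem 2.1.* Privacy is Lemma 5.1. The empirical bound follows from Lemma 5.2 and (5), since $1/n\le a=O(\mathsf{Priv}(m)\log^2n)$.

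For generalization, let $\mathcal H$ be the class of all functions $\bar\ell$ obtainable from $RJ$ members of $F$. It does not depend on $S$. The value $\bar\ell(x,y)$ is 1-Lipschitz in the maximum norm of $(f_j^u(x))_{u,j}$, so $N(\mathcal H,\rho)\le N(F,\rho)^{RJ}$.

Write $s=\mathsf{Stat}(n)$. We may assume $s\le1/16$. For $\beta>s$ we have $\mathrm{fat}_\beta\le ns^2/\beta^2$, so (1) gives
$$\ln N(\mathcal H,\rho)=O(ns^2\rho^{-2}\log^4n)\qquad\text{for }16s\le\rho\le1.$$
By (3) with $\eta=16s$, the population mean of $\bar\ell$ exceeds its empirical mean by at most $O(s\log^3n)$ in expectation. Combine this with (5) and Lemma 5.2 for a fixed $f_0$, and take the infimum over $f_0\in F$. ∎

## 6 A matching lower bound

Shattering alone does not suffice here, because the witnessing functions may overshoot the labels by different amounts. Lemma 3.1 removes this difficulty.

*Proof of Theorem 2.2.* Fix $\beta$ with $\mathrm{fat}_\beta\ge1$. We may assume $\beta\ge1/(8n)$, since smaller scales affect neither supremum. Let $D=\min\{\mathrm{fat}_\beta,n\}$. The $2^D$ witnesses for a shattered set of size $D$ are $2\beta$-separated. Lemma 3.1 with $Q=\lceil64n/\beta\rceil$ gives $d\ge\max\{1,\Omega(D/\log^2n)\}$ points $x_i$, with labels satisfying $y_i^1-y_i^0\ge\beta$. Put
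$$\gamma=\tfrac16\min\big\{1,\max\{\sqrt{d/n},\ d/m\}\big\}.$$
For $b\in\{0,1\}^d$, let $\mathcal P_b$ pick $x_i$ uniformly and label it $y_i^{b_i}$ with probability $(1+\gamma)/2$, and $y_i^{1-b_i}$ otherwise. The optimal prediction at $x_i$ is $y_i^{b_i}$. Some member of $F$ has loss within $1/Q\le\gamma\beta/8$ of the optimum.

Suppose $b,b'$ differ only in coordinate $i$. We bound the total variation distance between the two laws of $M(S,x_i)$ in two ways.

- We have $\mathrm{KL}(\mathcal P_b\|\mathcal P_{b'})\le3\gamma^2/d$. By Pinsker's inequality, the distance is at most $2\gamma\sqrt{n/d}$.
- The datasets can be coupled to differ in $n\gamma/d$ examples on average. Each replacement moves the output law by at most $e^\epsilon-1+\epsilon\le3\epsilon$. So the distance is at most $3m\gamma/d$.

By the choice of $\gamma$, one of these bounds is at most $1/2$.

For any prediction at $x_i$, its excess losses over the optimal predictions under $b$ and $b'$ are nonnegative and sum to at least $\gamma(y_i^1-y_i^0)\ge\gamma\beta$. The two expected excess losses of $M$ at $x_i$ therefore sum to at least $\gamma\beta/2$.

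Averaging over $i$ and $b$, there is a $\mathcal P_b$ on which $M$ loses at least $\gamma\beta/4$ more than the optimum. Its excess error relative to $F$ is then at least
$$\frac{\gamma\beta}8=\Omega\Big(\frac\beta{\log^2n}\min\Big\{1,\ \sqrt{\frac{\mathrm{fat}_\beta}n}+\frac{\mathrm{fat}_\beta}m\Big\}\Big).$$
Choosing $\beta$ to nearly maximize this expression proves the theorem. ∎

## 7 Discussion

For Lipschitz regression, the fat-shattering dimension determines the cost of a private prediction. Up to logarithms, the rates that Dwork and Feldman found for thresholds and for linear predictors are two values of one formula. Since $\mathsf{Priv}(m)\le\mathsf{Stat}(m)$, a private predictor with $n$ examples always nearly matches the non-private rate for $\epsilon n$ examples. When $\mathrm{fat}_\beta$ grows more slowly than $\beta^{-2}$, it can do polynomially better.

Our algorithm is information-theoretic. We give no bound on its running time, and we have not optimized the logarithmic factors. An efficient algorithm with the same guarantee would be of interest even for functions of bounded variation.

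The lower bound is for the absolute loss. Curved losses such as the squared loss often allow faster rates, and Theorem 2.1 does not exploit curvature. Determining the cost of private prediction for these losses, class by class, remains open.
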